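\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Portfolio Selection in Insurance: A Cantor Spectrum at Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Taflin's multiperiod model of insurance portfolio selection, the variance of the
accumulated result is given by an operator with finite spectrum. The limit of this
spectrum, as the underwriting horizon grows, is determined for stationary business
with any number of contract types and any finite claims development pattern. Apart from
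isolated points, the limit is a Cantor set, whose Hausdorff and local box
dimensions lie strictly between $1/2$ and $1$. Both bounds are optimal. When
claims are settled in one period, the Cantor set is the Julia set of a rational map. The
exact order of the smallest eigenvalue is also found.
\end{abstract}

\section{Introduction}

An insurer must decide on new business before the results of earlier underwriting
years are known. Taflin \cite{T1} formulated a mean-variance model with this feature,
and expressed the optimal portfolio through the inverse of the operator which represents
the variance. This operator acts on a space of adapted strategies, in general of
infinite dimension. He observed that its spectrum is nevertheless finite. Here we ask:
\emph{what does this finite set look like when the number of underwriting dates is large?}

Let $u(k)\in\R^N$ be the final result of unit contracts of $N$ types written at time $k$.
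A portfolio with $n$ underwriting dates is an adapted sequence $\eta(0),\dots,\eta(n-1)$,
and its result is $U(\eta)=\sum_k\eta(k)\cdot u(k)$. The operators $A_n$ and $B_n$ of
\cite{T1} are defined by
\begin{equation}\label{AB}
(\eta,A_n\eta)=E(U(\eta)^2),\qquad (\eta,B_n\eta)=\operatorname{Var}U(\eta).
\end{equation}
We suppose that the underwriting years are statistically alike, and that $u(k)$ is
revealed gradually during $d+1$ periods. If $u(k)$ has mean zero, the spectrum is just
that of its covariance matrix, for every $n$.

We prove that any non-zero mean changes the picture completely. The spectra of
$A_n$ and $B_n$ converge to one and the same set, which consists of an unbounded Cantor set
and possibly some isolated points (Theorem \ref{ThLim}). The main result (Theorem \ref{ThDim})
is that \emph{its dimension is always strictly between $1/2$ and $1$}. Neither number can be
improved (Theorem \ref{ThJulia}). We also find the exact exponential order of the best
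constant in the coercivity inequality, Theorem 2.3 of \cite{T1}, which for $B_n$ is obtained
there by a compactness argument (Theorem \ref{ThBottom}).

Our starting point is the elimination algorithm of \cite[Appendix A]{T1}, which we rewrite
as a scalar recursion of order $d+1$. That spectra can be governed by iteration has been known
since the work of Rammal and Toulouse \cite{RT} on the Sierpi\'nski lattice. Sabot
\cite{Sa} treats self-similar lattices whose renormalization map has several variables,
and computes their density of states. For $d=0$ our recursion is the iteration of a
parabolic rational map. Once this is recognized, the dimension bounds belong to the
known theory of such maps (see \cite{ADU}, \cite{Mc}). For $d\ge1$, the case proper to insurance, one
iterates a rational map of $d+1$ variables, in general with points of indeterminacy, and that
theory does not apply. We obtain the upper bound by showing that a weighted escape time has
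bounded mean oscillation. The lower bound adapts the idea by which Beardon \cite{Be} showed
that a cusp forces the exponent of a Fuchsian group above $1/2$. Mean-variance selection
without delay was solved by Li and Ng \cite{LN}, and a continuous time version with delay
is studied in \cite{LM}.

The results are stated in \S\ref{Main}. Appendix \ref{Op} relates the operators to the
recursion, and Appendix \ref{Rec} gives the estimates on the recursion. All proofs are
collected in Appendix \ref{Proofs}.

\section{The model and main results}\label{Main}

Let $(\F_t)_{t\ge0}$ be a filtration with $\F_0$ trivial, and let $d\ge0$ be an integer.
For $k\ge 0$, let $u(k)$ be a square integrable $\F_{k+d+1}$-measurable vector in $\R^N$.
The revision of its estimate in development period $j$ is
\[
\xi(k,j)=E(u(k)|\F_{k+j+1})-E(u(k)|\F_{k+j}),\qquad 0\le j\le d .
\]
We assume throughout:
\begin{itemize}
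\item $H_1$) $E(u(k)|\F_k)=m$, a fixed non-zero vector.
\item $H_2$) $E(\xi(k,j)\xi(k,j)^\top|\F_{k+j})=W_j$, a fixed matrix, and $W=\sum_jW_j$ is
strictly positive.
\item $H_3$) $E(\xi(k,j)\xi(k',j')^\top|\F_t)=0$ when $k+j=k'+j'=t$ and $k\ne k'$.
\end{itemize}
Decreasing $d$ if necessary, we take $W_d\neq0$. The conditional moments have this form when the claim
histories of the underwriting years are independent and identically distributed, and $\F_t$ is
generated by what has been reported at time $t$.

The independence assumptions of \cite{T1} are unconditional, but a conditional form is needed.
If $u(0),u(1)$ are independent fair signs and $\F_1$ is generated by $u(0)u(1)$, then $u(1)$ is
independent of $\F_1$, and yet $U(\eta)=0$ for $\eta=(1,-u(0)u(1))$.

Formula (\ref{AB}) defines bounded self-adjoint operators in
$\mathcal H_n=\bigoplus_{k<n}L^2(\F_k;\R^N)$. Writing $m$ also for the constant portfolio, we have
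$E(U(\eta))=(m,\eta)$ and $A_n=B_n+(m,\cdot)m$.

Define rational functions $z_k$ of $\lambda$ by $z_k=\lambda$ for $k\le0$ and
\begin{equation}\label{rec}
z_{k+1}=z_k+m\cdot(G_k-I)^{-1}m,\qquad G_k=\sum_{j=0}^d\frac{W_j}{z_{k-j}},\qquad k\ge0 .
\end{equation}
Let $Z_k$ be the set of real $\lambda$ for which the recursion breaks down within $k$ steps.
That is, $Z_0=\{0\}$, and $Z_{k+1}$ consists of $Z_k$ and of those $\lambda\in\R\setminus Z_k$ at which
$G_k-I$ is singular or $z_{k+1}=0$. Let $P_k$ be the set of finite poles of $z_k$. By Lemma
\ref{LemH}, these sets are finite and increase with $k$, and $P_k\subset Z_k$. For $\lambda<0$ all
$z_k$ are negative, so $Z_k\subset[0,\infty)$. We set
\[
\Sigma=\overline{\textstyle\bigcup_kZ_k},\qquad J=\overline{\textstyle\bigcup_kP_k}\subset\Sigma .
\]

\begin{theorem}\label{ThLim}
(i) The spectra $\sigma(A_n)$ and $\sigma(B_n)$ converge to $\Sigma$. More precisely, both are
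contained in $Z_n$, and the distance from any point of $\Sigma$ to each of them tends to $0$ as
$n\to\infty$.

(ii) The set $J$ is perfect, nowhere dense and unbounded, and it contains $0$. Every point of
$\Sigma\setminus J$ is isolated in $\Sigma$.
\end{theorem}

Isolated points do occur. For $N=d=1$, $W_0=0$ and $W_1=1$, the recursion is
$z_{k+1}=z_k+m^2z_{k-1}/(1-z_{k-1})$. At $\lambda=1+m^2$ we have $z_1=0$ and $z_2=z_3<0$. For nearby
$\lambda$ all $z_k$ with $k\ge2$ are then negative, so $1+m^2$ is isolated in $\Sigma$.

\begin{theorem}\label{ThDim}
There are numbers $\alpha$ and $\beta$, depending only on $m,W_0,\dots,W_d$, with
\[
\tfrac12<\alpha\le\beta<1
\]
and with the following properties.

(i) For every $L>0$ there is $C_L$ such that, for $0<r<1$, the set $\Sigma\cap[0,L]$ can be covered by
$C_Lr^{-\beta}$ intervals of length $r$.

(ii) If an open interval $Q$ meets $J$, then $\dim_H(J\cap Q)\ge\alpha$.
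\end{theorem}

Thus the Hausdorff and box dimensions of $J\cap Q$ and of $\Sigma\cap Q$ lie in $[\alpha,\beta]$, for every
bounded open interval $Q$ meeting $J$. At resolution $r$, at most $C_Lr^{-\beta}$ eigenvalues in $[0,L]$
can be told apart, whatever the horizon. We do not prove that the Hausdorff and box dimensions coincide.

The next result shows that the numbers $1/2$ and $1$ are optimal.

\begin{theorem}\label{ThJulia}
If $d=0$, then $J\cup\{\infty\}$ is the Julia set of
\[
F(z)=z+z\;m\cdot(W-zI)^{-1}m .
\]
If moreover $N=1$ and $W=1$, then $\dim_HJ$ tends to $1/2$ as $m\to\infty$, and to $1$ as $m\to0$.
\end{theorem}

Finally we locate the bottom of the spectrum. The equation
\begin{equation}\label{rho}
\rho-1=m\cdot W(\rho)^{-1}m,\qquad W(\rho)=\sum_{j=0}^d\rho^jW_j,
\end{equation}
has exactly one root $\rho>1$, since its right hand side is positive and non-increasing. Let $w_*$
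be the smallest eigenvalue of $W(\rho)$.

\begin{theorem}\label{ThBottom}
For $n\ge d+2$,
\begin{equation}\label{bottom}
\frac{w_*(\rho-1)}{\rho^d(\rho^n-1)}\le\min\sigma(B_n)\le\min\sigma(A_n)\le w_*\rho^{\,d+2-n}
\end{equation}
and
\begin{equation}\label{sharpe}
\rho^n\le1+\sup_{\eta\in\mathcal H_n\setminus\{0\}}\frac{(E\,U(\eta))^2}{\operatorname{Var}U(\eta)}\le\rho^{n+d}.
\end{equation}
\end{theorem}

No sign constraint is imposed in (\ref{sharpe}). For $d=0$ it reduces to the known formula for the
multiperiod Sharpe ratio \cite{LN}.

\appendix
\section{Appendix: The operators $A_n$ and $B_n$}\label{Op}

For $\lambda\in\R\setminus Z_k$ let
\[
f_k=\frac{\lambda}{z_k},\qquad S_k=\lambda(G_k-I)=\sum_jf_{k-j}W_j-\lambda I,\qquad D_k=S_k+f_kmm^\top ,
\]
with $f_k=1$ for $k\le 0$. The numbers $f_k$ and the matrices $D_k$ are the coefficients and pivots of
\cite[Appendix A]{T1}, numbered backwards from the last date. The formulas for a rank one
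perturbation give
\begin{equation}\label{pivot}
\det D_k=\frac{z_{k+1}}{z_k}\det S_k,\qquad f_{k+1}=f_k-f_k^2\,m\cdot D_k^{-1}m ,
\end{equation}
the first when $S_k$ is invertible and the second when $\lambda\notin Z_{k+1}$. For $x\in\R$ and
$\eta\in\mathcal H_n$, extended by zero to all other dates, we put
\[
X_t=x+\sum_{l<t}\eta(l)\cdot E(u(l)|\F_t),\qquad
\theta(t)=\eta(t)+f_{n-1-t}X_tD_{n-1-t}^{-1}m .
\]

\begin{proposition}\label{PropFact}
Let $\lambda\in\R\setminus Z_n$. Then
\begin{equation}\label{square}
E((x+U(\eta))^2)-\lambda\|\eta\|^2=f_nx^2+\sum_{t=0}^{n-1}E(\theta(t)\cdot D_{n-1-t}\theta(t)).
\end{equation}
The operators $A_n-\lambda$ and $B_n-\lambda$ have bounded inverses, and
\begin{equation}\label{res}
\frac{\lambda}{z_n}=1-(m,(A_n-\lambda)^{-1}m),\qquad \frac{z_n}{\lambda}=1+(m,(B_n-\lambda)^{-1}m).
\end{equation}
\end{proposition}

\begin{proposition}\label{PropEig}
Let $\lambda\in Z_{k+1}\setminus(Z_k\cup P_{k+1})$. If $d\ge1$, or if $z_{k+1}(\lambda)\neq0$, then $\lambda$ is
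an eigenvalue of both $A_n$ and $B_n$ for all $n\ge k+d+3$.
\end{proposition}

\section{The recursion}\label{Rec}

From now on $c$ and $C$ denote positive constants which, unless otherwise stated, depend only on
$m,W_0,\dots,W_d$. We write
\[
s=|m|^2,\qquad g_k=z_{k+1}-z_k+s\quad(k\ge0),\qquad y_k=\im z_k .
\]

\begin{lemma}\label{LemH}
(i) For $k\ge0$, the functions $z_k$ and $g_k$ map the upper half-plane into itself, $P_k$ is real, and
\begin{equation}\label{herg}
z_k(\lambda)=\lambda-ks+\sum_{p}\frac{c_{k,p}}{p-\lambda},\qquad 0\le c_{k,p}\le c_{k+1,p},
\end{equation}
where $c_{k,p}>0$ exactly when $p\in P_k$.

(ii) On a real interval where $z_k,\dots,z_{k-d}$ have no zero and no pole, $G_k-I$ is singular at no more
than $N$ points.
\end{lemma}

In particular, $y_k$ is non-decreasing in $k$ on the upper half-plane, and so is $z_k'>0$ on the real line.
If $z_k$ has no pole at distance less than $r$ from $x\in\R$, then (\ref{herg}) gives, for complex
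$|\lambda-x|\le r/2$ and for $0<h\le r$,
\begin{equation}\label{dist}
|z_k'(\lambda)|\le4z_k'(x),\qquad \tfrac12hz_k'(x)\le y_k(x+\ii h)\le hz_k'(x).
\end{equation}

Fix $R\ge1+2s$ with $\sum_j\|W_j\|\le R/3$. We call an index $k\ge0$ \emph{far} at $\lambda$ if
$R\le|z_{k-j}(\lambda)|<\infty$ for $0\le j\le d$. Then $\|G_k\|\le1/3$, and formula (\ref{im}) below gives
\begin{equation}\label{far}
|g_k|\le s/2,\qquad y_{k+1}\le y_k\big(1+C\max_j|z_{k-j}|^{-2}\big)
\end{equation}
for $\im\lambda\ge0$. For real $\lambda$ the second inequality also holds with $z'$ in place of $y$. So at a far
index the real part of $z_k$ decreases by an amount between $s/2$ and $3s/2$.

\begin{lemma}\label{LemOrb}
At every point of the upper half-plane, with constants independent of the point:

(i) $y_{k+1}-y_k\ge c\,y_{k-d}\big(|g_k|^2+(1+\max_j|z_{k-j}|^2)^{-1}\big)$;

(ii) $y_{k+d+1}-y_k\ge c\,y_{k-d}/(1+|z_k|^2)$;

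(iii) $\sum_{k\ge0}\min(1,y_{k+1}-y_k)\le C$ and $\sum_{k\ge0}y_k/(1+|z_k|^2)\le C$.

\noindent Moreover $\sup_ky_k<\infty$ and $\re z_k\to-\infty$.
\end{lemma}

The upper bound on the dimension rests on the following weighted escape time. Let
$\omega(x)=\min(1,(2-|x|/R)^+)$ and $\chi(x)=\log^+(|x|/s)$. For real $\lambda$ which is not a pole of any $z_k$, let
\[
V(\lambda)=\sum_{k\ge0}\big(\omega(z_k(\lambda))+\chi(g_k(\lambda))\big).
\]
The first term counts the visits of the orbit to $[-R,R]$, and the second charges each long jump by its logarithm.

\begin{proposition}\label{PropBMO}
$V$ has bounded mean oscillation on $\R$. Consequently there is $\gamma>0$ such that, for every $L$, the set
$\{\lambda\in[0,L]:V(\lambda)>t\}$ has measure at most $C_Le^{-\gamma t}$.
\end{proposition}

The lower bound uses intervals on which the orbit is about to come in from $+\infty$. Let $\tau\ge4$ and $a>R$ be
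parameters. An interval $[x-3\tau h,x+3\tau h]$ is called \emph{standard}, with centre $x$ and scale $h$, if for some
$k\ge0$ it contains no pole of $z_k$ and
\begin{equation}\label{std}
hz_k'(x)=4R,\qquad a\le z_{k-j}(x)\le2a,\qquad z_{k-j}'(x)\ge\tfrac12z_k'(x)\qquad(0\le j\le d).
\end{equation}

\begin{lemma}\label{LemDesc}
Given $\tau$, the following holds for all large $a$. Let $l\ge0$, $x\in\R\setminus P_l$ and $h_0=4R/z_l'(x)$. Suppose that
$z_{l-j}(x)\ge3a$ for $0\le j\le d$, and that $z_l$ has no pole at distance less than $6\tau h_0$ from $x$. Then $x$ is the
centre of a standard interval with scale in $[h_0/2,h_0]$.
\end{lemma}

\begin{proposition}\label{PropRep}
One can choose $\tau$, $a$ and $\epsilon>0$ so that Lemma \ref{LemDesc} applies and the following holds. Every standard
interval $Q$ meets $J$, and contains finitely many standard intervals $Q_i$, at mutual distances at least $\epsilon|Q|$, with
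\[
\epsilon\le\frac{|Q_i|}{|Q|}\le\frac13,\qquad \sum_i\Big(\frac{|Q_i|}{|Q|}\Big)^{1/2}\ge2 .
\]
\end{proposition}

\section{Proofs}\label{Proofs}

In \S\ref{P1} the theorems are deduced from the statements of the two preceding appendices. Those statements are proved
in \S\ref{P2} and \S\ref{P3}, which make no use of \S\ref{P1}. The proof of Theorem \ref{ThLim} uses the other three
theorems, whose proofs do not depend on it.

\subsection{Proofs of results in \S\ref{Main}}\label{P1}

\pf{Theorem \ref{ThLim}}
We begin with (ii). By Theorem \ref{ThDim}, $J$ has measure zero and no isolated point. Lemma \ref{LemDesc} with $l=0$ shows
that every $x\ge3a$ is the centre of a standard interval of scale at most $4R$. Such an interval meets $J$, so $J$ is unbounded.

Let $Q$ be a compact interval disjoint from $J$. For $\lambda\in Q$, (\ref{herg}) gives
\[
|z_k(\lambda)-z_k(\ii)|\le|\lambda-\ii|\Big(1+\sum_p\frac{c_{k,p}}{|p-\lambda|\,|p-\ii|}\Big)\le C_Q\,y_k(\ii).
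\]
By Lemma \ref{LemOrb}, $z_k\to-\infty$ uniformly on $Q$. All large indices are therefore far on $Q$, and the finite set
$Z_k\cap Q$ is eventually constant. Hence $\Sigma$ has no accumulation point outside $J$. By Proposition \ref{PropFact} the
spectra lie in $Z_n$, so Theorem \ref{ThBottom} shows that $0$ is an accumulation point of $\Sigma$. Thus $0\in J$.

To prove (i), let $\Sigma'$ be the closed set of points whose distances to both spectra tend to $0$. By (\ref{res}), the
poles of $z_n$ belong to $\sigma(B_n)$, and the non-zero zeros of $z_n$ belong to $\sigma(A_n)$. Since $J$ is perfect, an open
interval meeting $J$ contains two poles of $z_n$ for all large $n$. By (\ref{herg}) there is a zero between them, and it is
positive. So $J\subset\Sigma'$.

Now let $\lambda\in Z_{k+1}\setminus(Z_k\cup J)$. Proposition \ref{PropEig} gives $\lambda\in\Sigma'$, unless $d=0$ and
$z_{k+1}(\lambda)=0$. That case cannot occur, because $z_{k+1}$ is then an iterate of $F$, the point $0$ is in $J$, and a
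Julia set is backward invariant. Hence $\Sigma\subset\Sigma'$.

\pf{Theorem \ref{ThDim}}
(i) Remove from $(0,L)$ the set $Z_k$ and the points where $|z_l|=R$ for some $0\le l\le k$. We call the remaining open
intervals \emph{cells of order $k$}. Under inclusion they form a forest with at most two roots. By Lemma \ref{LemH}(ii), and since
$z_{k+1}$ increases between its poles, a cell has at most $4(N+1)$ children. A cell of order $k$ is of one of three kinds.
\begin{itemize}
\item It is \emph{near} if $k$ is not far on it.
\item It is a \emph{gap} if $k$ is far and $z_k<-R$. By (\ref{far}), all later indices are far as well, so the cell is
disjoint from $\Sigma$. We do not subdivide gaps.
\item It is \emph{descending} if $k$ is far and $z_k>R$. Then $z_{k+1}$ is finite, positive and increasing on it. So it
has at most one descending child, at most one near child, and no other.
\end{itemize}
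A \emph{run} is a maximal chain of consecutive descending cells in the ancestry of a gap.

Give each root the weight $1/2$. A near cell divides its weight equally among its children. A descending cell which is the
$\ell$-th in a row passes the fraction $\ell/(\ell+1)$ of its weight to its descending child, and the fraction $1/(\ell+1)$
to its near child, if these exist. The weights of all the gaps add up to at most $1$. A run of length $\ell$ multiplies the
weight by $1/(\ell(\ell+1))$.

Let $\lambda\in(0,L)$ be none of the countably many removed points, and let $V(\lambda)\le t$. At most $t$ indices $k\ge0$ have
$|z_k(\lambda)|<R$, so $\lambda$ lies in at most $(d+1)t$ near cells. A descent starting at order $k$ has length
$\ell\le1+2z_k(\lambda)/s$. Hence $\lambda$ lies in a gap.

A run starting at order $0$ has length at most $1+2L/s$. If a run starts at order $k\ge1$, then $k$ is far and $k-1$ is not.
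This forces $k-d-1\ge0$ and $|z_{k-d-1}|<R$. Therefore $z_k\le R+\sum_{l=k-d-1}^{k-1}|g_l|$, and
\[
\log(\ell+1)\le C\omega(z_{k-d-1})+\sum_{l=k-d-1}^{k-1}\chi(g_l).
\]
The sum of the right hand sides over these runs is at most $Ct$. So the gap containing $\lambda$ has weight at least
$c_Le^{-\Gamma t}$, where $\Gamma$ does not depend on $L$.

There are at most $e^{\Gamma t}/c_L$ gaps of such weight. Their complement in $[0,L]$ contains $\Sigma\cap[0,L]$ and consists of
at most $1+e^{\Gamma t}/c_L$ intervals. By Proposition \ref{PropBMO} its measure is at most $C_Le^{-\gamma t}$. It can thus be
covered by $C_L(e^{\Gamma t}+e^{-\gamma t}/r)$ intervals of length $r$. Choosing $t$ so that $r=e^{-(\Gamma+\gamma)t}$ proves (i)
with $\beta=\Gamma/(\Gamma+\gamma)$.

(ii) The interval $Q$ contains a pole $p$ of some $z_k$. Let $l=k+d$ and $x=p-t$. As $t\downarrow0$, we have
$z_{l-j}(x)\to+\infty$ for $0\le j\le d$ and $4R/z_l'(x)=O(t^2)$, while the nearest pole of $z_l$ is at distance $t$.
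By Lemma \ref{LemDesc}, $Q$ contains a standard interval $Q_0$.

Apply Proposition \ref{PropRep} repeatedly, starting from $Q_0$. The limit set $J_0$ is contained in $J$, because $J$ is
closed and meets every standard interval. Define $\alpha>1/2$ by $\epsilon^{\alpha-1/2}=1/2$. The children $Q_i'$ of an interval
$Q'$ of the construction then satisfy $\sum_i|Q_i'|^\alpha\ge|Q'|^\alpha$. Dividing mass in proportion to $|Q_i'|^\alpha$ gives a
probability measure $\mu$ on $J_0$ with $\mu(Q')\le(|Q'|/|Q_0|)^\alpha$.

If $Y\subset J_0$ has at least two points, the smallest interval $Q'$ of the construction which contains $Y$ satisfies
$\epsilon|Q'|\le\operatorname{diam}Y$. So $\mu(Y)\le(\operatorname{diam}Y/(\epsilon|Q_0|))^\alpha$, and the mass distribution
principle gives $\dim_HJ_0\ge\alpha$. Comparison with (i) shows that $\alpha\le\beta$.

\pf{Theorem \ref{ThJulia}}
For $d=0$, $z_k$ is the $k$-th iterate of $F$. The map $F$ has degree at least two, and $F(z)=z-s+O(1/z)$ at infinity. So
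$\infty$ is a parabolic fixed point. Such a point belongs to the Julia set, and its iterated preimages are dense in that set
\cite{Mi}. This proves the first statement.

Let $N=1$ and $W=1$, so that $F(z)=z-s+s/(1-z)$. On $[0,\infty)$, $F$ has two inverse branches, $\psi_0$ with values in $[0,1)$
and $\psi_1$ with values in $[1+s,\infty)$. We have $\psi_1(x)\ge x+s$ and $0<\psi_1'\le1$. Let $s\ge2$. At $z=\psi_0(x)$ we have
$s/(1-z)\ge x+s-1$, whence $\psi_0'(x)\le s/(x+s-1)^2$. Thus
\[
0<(\psi_0\circ\psi_1^l)'\le\frac{4}{s(l+1)^2},\qquad l\ge0 .
\]
Apart from the preimages of $\infty$, every point of $J$ visits $[0,1)$ infinitely often under $F$. Up to a countable set,
$J\cap[0,1]$ is therefore covered, for each $q$, by the images of $[0,1]$ under the $q$-fold compositions of the maps
$\psi_0\circ\psi_1^l$. Moreover $J$ is covered by the sets $\psi_1^l(J\cap[0,1])$. It follows that $\dim_HJ\le\delta$ whenever
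$(4/s)^\delta\sum_l(l+1)^{-2\delta}<1$. For any $\delta>1/2$ this holds when $s$ is large. With Theorem \ref{ThDim}(ii) we obtain
the first limit.

The substitution $z=1+\sqrt s\,x$ conjugates $F$ to $x\mapsto x-\sqrt s-1/x$. As $s\to0$ this tends to Boole's map $x-1/x$, whose
Julia set is $\R\cup\{\infty\}$ and contains no critical point. We use two facts on the hyperbolic dimension of a rational map,
that is, the supremum of the dimensions of its compact invariant expanding sets. It equals the dimension of the Julia set if all
critical points in that set are preperiodic \cite{Mc}. It is a lower semicontinuous function on the maps of a given degree, and
never exceeds the dimension of the Julia set \cite[(1.1), (1.3)]{Sh}. These facts give the second limit.

\pf{Theorem \ref{ThBottom}}
Let $\lambda>0$ be smaller than the left member of (\ref{bottom}). Define $\kappa_k>0$, for $0\le k\le n$, by
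\[
\frac1{\kappa_k}=\rho^{-d}-\frac{\lambda}{w_*}\sum_{0\le l<k}\rho^l .
\]
We claim that $0<z_l\le\kappa_k\lambda\rho^l$ for $-d\le l\le k$. This is clear for $k=0$. If it holds for some $k<n$, then
\[
G_k-I\ge\Big(\frac1{\kappa_k\lambda\rho^k}-\frac1{w_*}\Big)W(\rho)=\frac{W(\rho)}{\kappa_{k+1}\lambda\rho^k}>0 .
\]
By (\ref{rho}), $z_k<z_{k+1}\le z_k+\kappa_{k+1}\lambda\rho^k(\rho-1)$, which gives the claim for $k+1$. So $\lambda\notin Z_n$,
$f_n>0$, and $D_k>0$ for $k<n$. Formula (\ref{square}) with $x=-E\,U(\eta)$ now gives $B_n\ge\lambda$. This is the first
inequality in (\ref{bottom}). The second follows from $B_n\le A_n$.

Next, suppose only that $\lambda>0$ and that $G_l>I$ for $0\le l<k$. Then $z_{l+1}\ge z_l+m\cdot G_l^{-1}m$, and induction gives
\begin{equation}\label{low}
z_l\ge\lambda\rho^l,\qquad -d\le l\le k .
\end{equation}
For small $\lambda$ we thus have $\rho^n\le z_n/\lambda\le\kappa_n\rho^n$. Letting $\lambda\to0$ in (\ref{res}) proves
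(\ref{sharpe}), since the supremum there equals $(m,B_n^{-1}m)$.

Finally let $0<\lambda<\min\sigma(A_n)$, with $\lambda\notin Z_n$. Since $\eta\mapsto\theta$ is onto, (\ref{square}) with $x=0$
shows that $D_k>0$ for $k<n$. By (\ref{pivot}), $f_0\ge f_1\ge\dots\ge f_n$. If $f_{n-1-d}\le0$, then $D_{n-1}\le-\lambda I$, which
is false. So $z_k>0$ for $k\le n-1-d$, and (\ref{pivot}) gives $\det S_k>0$ for $0\le k\le n-2-d$. As $S_k$ is a rank one
perturbation of $D_k>0$, it has at most one non-positive eigenvalue, and therefore none. Hence $G_k>I$ for these $k$.
For $k=n-2-d$, (\ref{low}) yields $I<G_k\le W(\rho)/(\lambda\rho^k)$, so $\lambda<w_*\rho^{-k}$. This proves the last inequality.

\subsection{Proofs of results in Appendix \ref{Op}}\label{P2}

\pf{Proposition \ref{PropFact}}
We complete squares, as is usual in linear-quadratic control. We have $X_0=x$, $X_{n+d}=x+U(\eta)$ and
\begin{equation}\label{X}
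X_{t+1}=X_t+m\cdot\eta(t)+\sum_j\eta(t-j)\cdot\xi(t-j,j).
\end{equation}
By ($H_2$) and ($H_3$),
$E(X_{t+1}^2)=E((X_t+m\cdot\eta(t))^2)+\sum_jE(\eta(t-j)\cdot W_j\eta(t-j))$.
Let $\varphi_t$ be real numbers with $\varphi_t=1$ for $t\ge n$. Summing $\varphi_{t+1}E(X_{t+1}^2)-\varphi_tE(X_t^2)$ over $t$, we find that
the left member of (\ref{square}) equals
\begin{equation}\label{tele}
\varphi_0x^2+\sum_{t=0}^{n-1}E\Big(\varphi_{t+1}(X_t+m\cdot\eta(t))^2-\varphi_tX_t^2
+\eta(t)\cdot\Big(\sum_j\varphi_{t+1+j}W_j-\lambda I\Big)\eta(t)\Big).
\end{equation}
Take $\varphi_t=f_{n-t}$ and write $k=n-1-t$. The integrand at time $t$ becomes
\[
\eta(t)\cdot D_k\eta(t)+2f_kX_t\,m\cdot\eta(t)+(f_k-f_{k+1})X_t^2 ,
\]
which is $\theta(t)\cdot D_k\theta(t)$ by (\ref{pivot}). This proves (\ref{square}).

For $x=0$ the map $\eta\mapsto\theta$ is bounded and triangular, with the identity on the diagonal. It is therefore invertible in
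$\mathcal H_n$. The $D_k$ are invertible, so $A_n-\lambda$ is invertible. For $x=1$, the two members of (\ref{square}) have the
unique critical values $1-(m,(A_n-\lambda)^{-1}m)$ and $f_n$, respectively. This gives the first formula in (\ref{res}). Since
$f_n\ne0$, the rank one perturbation $B_n-\lambda$ is invertible, and $1+(m,(B_n-\lambda)^{-1}m)=1/f_n$.

\pf{Proposition \ref{PropEig}}
We first find $v\ne0$ with $D_kv=0$. Suppose that $G_k-I$ is singular at $\lambda$. Since $g_k$ has no pole there, (\ref{im})
gives $c\varepsilon|w|^2\le\im g_k=O(\varepsilon)$ at $\lambda+\ii\varepsilon$, where $w=(G_k-I)^{-1}m$ and $c$ depends on $k$ and $\lambda$.
So $w$ stays bounded as $\varepsilon\downarrow0$, and $m$ is in the range of the symmetric matrix $G_k(\lambda)-I$. A non-zero vector
$v$ in its kernel satisfies $m\cdot v=0$ and $D_kv=0$. If instead $G_k-I$ is invertible, then $z_{k+1}(\lambda)=0$, and $D_k$ is
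singular by (\ref{pivot}). In this second case $d\ge1$ by assumption.

Let $t_0=n-1-k\ge d+2$, and let $\phi\in L^2(\F_{t_0})$ be non-zero. Define $\eta$, with $x=0$, by $\eta(t)=0$ for $t<t_0$,
$\eta(t_0)=\phi v$, and $\theta(t)=0$ for $t>t_0$. Polarize (\ref{tele}), with $\varphi_t=f_{n-t}$ for $t>t_0$ and $\varphi_t=0$
otherwise. Only the term $t=t_0$ remains. For any $(x',\eta')$, with associated process $X'$, we get
\[
E\big(U(\eta)(x'+U(\eta'))\big)-\lambda(\eta,\eta')=f_k\,(m\cdot v)\,E(\phi X'_{t_0}).
\]
If the right member always vanishes, then $E\,U(\eta)=0$ and $A_n\eta=B_n\eta=\lambda\eta$.

In the first case $m\cdot v=0$, and we take $\phi=1$. In the second case choose $b\in\R^N$ with $b\cdot W_db=1$. Let
$e_t=b\cdot\xi(t-1-d,d)$, which is a martingale difference at time $t$, and let $\phi=e_{t_0-1}e_{t_0}$. Then $E(\phi^2)=1$.
By (\ref{X}), ($H_2$) and ($H_3$),
\[
E(\phi X'_{t_0})=E\big(e_{t_0-1}\,\eta'(t_0-1-d)\cdot W_db\big).
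\]
This is zero, because $\eta'(t_0-1-d)$ is $\F_{t_0-2}$-measurable.

\subsection{Proofs of results in Appendix \ref{Rec}}\label{P3}

\pf{Lemma \ref{LemH}}
Suppose that (\ref{herg}) is known for $z_0,\dots,z_k$, and let $\im\lambda>0$. The imaginary part of $G_k$ is strictly negative,
so $w=(G_k-I)^{-1}m$ exists. From $m=G_kw-w$ we obtain
\begin{equation}\label{im}
g_k=m\cdot G_kw,\qquad \im g_k=y_{k+1}-y_k=\sum_jy_{k-j}\frac{|W_j^{1/2}w|^2}{|z_{k-j}|^2}>0 .
\end{equation}
Thus $g_k$ is a real rational function which preserves the upper half-plane, and it vanishes at infinity because $G_k$ does.
Such a function is a finite sum of terms $c_p/(p-\lambda)$ with $p$ real and $c_p>0$. This proves (i) by induction.
In (ii), $G_k'=-\sum_jW_jz_{k-j}'/z_{k-j}^2<0$, so each of the $N$ ordered eigenvalues of $G_k$ is strictly decreasing.

\pf{Lemma \ref{LemOrb}}
Let $q=\sum_j|W_j^{1/2}w|^2/|z_{k-j}|^2$. By (\ref{im}), $y_{k+1}-y_k\ge y_{k-d}\,q$. We have $|G_kw|\le C\sqrt q$ and, since
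$W>0$, also $|w|\le C\sqrt q\,\max_j|z_{k-j}|$. Statement (i) follows from $g_k=m\cdot G_kw$ and $G_kw-w=m\neq0$.

If $|g_l|\ge1$ for some $l$ with $k\le l<k+d$, then (ii) follows from (i) at the index $l$. Otherwise
$|z_l|\le|z_k|+d(1+s)$ for $k\le l\le k+d$, and (ii) follows from (i) at the index $k+d$.

The first sum in (iii) is at most $R$ if $y_k<R$ for all $k$. Otherwise let $k_0\ge0$ be the first index with $y_{k_0}\ge R$,
and let $k_1=k_0+d$. The terms with $k<k_1+d$ contribute at most $R+2d+1$. Every $k\ge k_1$ is far, so the numbers $\re z_k$,
$k\ge k_1$, are $s/2$-separated. Hence $\sum_{k\ge k_1}|z_k|^{-2}\le C/y_{k_1}$. By (\ref{far}), $y_{k_1+d}\le Cy_{k_1}$ and
\[
\sup_ky_k\le y_{k_1+d}\exp(C/y_{k_1})\le y_{k_1+d}+C .
\]
This bounds the first sum, and shows that $\sup_k y_k<\infty$. By (ii),
\[
\frac{y_k}{1+|z_k|^2}\le\min\big(1,C(y_{k+d+1}-y_{k-d})\big)\le C\sum_{l=k-d}^{k+d}\min(1,y_{l+1}-y_l),
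\]
which bounds the second sum. As $y_k\ge y_0>0$, it follows that $|z_k|\to\infty$. All large indices are then far, so
$\re z_k\to-\infty$.

\pf{Proposition \ref{PropBMO}}
We say that $Y$ is Cauchy with parameter $z=x+\ii y$ if it has the density $t\mapsto y/(\pi|t-z|^2)$. For a random variable $Y'$, let
$\operatorname{osc}Y'=\inf_{b\in\R}E|Y'-b|$. This quantity is subadditive. A Cauchy variable satisfies the following estimates.
\begin{itemize}
\item[(a)] $E\,\omega(Y)\le Cy/(1+|z|^2)$ if $|z|\ge4R$, and $E\,\chi(Y)\le Cy$ if $|z|\le s/2$. Both are read off from the density.
\item[(b)] $\operatorname{osc}\omega(Y)+\operatorname{osc}\chi(Y)\le C\sqrt y$, since $\omega$ and $\chi$ are H\"older continuous
on $\R$ with exponent $1/2$.
\item[(c)] $\operatorname{osc}\omega(Y)+\operatorname{osc}\chi(Y)\le C$. Indeed $\omega$ is bounded and
$|\chi(Y)-\chi(|z|)|\le|\log|Y/z||$. Since $E\log|Y/z|=0$, we have $E|\log|Y/z||=2E\log^+|Y/z|\le4E|Y/z|^{1/2}\le C$.
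\end{itemize}

Fix $\zeta$ in the upper half-plane, and let $\Lambda$ be Cauchy with parameter $\zeta$. Then $z_k(\Lambda)$ and $g_k(\Lambda)$ are
Cauchy with parameters $z_k(\zeta)$ and $g_k(\zeta)$. This classical fact (cf.\ \cite{Le}) is the Poisson formula for the bounded
analytic functions $e^{\ii tz_k}$ and $e^{\ii tg_k}$, $t>0$. Let $V_k$ be the $k$-th term of $V(\Lambda)$, and let $y_k=y_k(\zeta)$.
Call $k\ge0$ \emph{active} if $|z_k(\zeta)|<4R$ or $|g_k(\zeta)|>s/2$. We split the indices into three groups.

For the inactive indices, (a) and Lemma \ref{LemOrb}(iii) give $\sum E\,V_k\le C$.

An active index has $y_{k-d}<4R$, by (\ref{far}). So at most $d+1$ active indices have $y_{k+1}\ge4R$. For each of them
$\operatorname{osc}V_k\le C$, by (c).

For the remaining active indices $y_{k+1}<4R$, and (b) gives $\operatorname{osc}V_k\le C\sqrt{y_{k+1}}$. By Lemma
\ref{LemOrb}(i) and (ii), every active $k$ satisfies $y_{k+d+1}\ge(1+c)y_{k-d}$. Let $k_1<k_2<\cdots$ be the active indices.
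Applying this inequality to $k_{i+d+1}$, we get
\[
y_{k_{i+2d+1}+1}\ge(1+c)\,y_{k_i+1}.
\]
So the third group is finite, and the sum of $\sqrt{y_{k+1}}$ over it is at most $C$.

Altogether $E\,V(\Lambda)<\infty$ and $\operatorname{osc}V(\Lambda)\le C$, with $C$ independent of $\zeta$. For $\zeta=x+\ii h$ the
density of $\Lambda$ is at least $1/(2\pi h)$ on $[x-h,x+h]$. Hence $V$ is locally integrable, and its mean oscillation on every
interval is at most $C$. The John--Nirenberg theorem \cite{JN} states that then, on every interval $Q$, the set where $V$ differs
from its mean over $Q$ by more than $t$ has measure at most $c_1|Q|e^{-c_2t/C}$, with absolute constants $c_1,c_2>0$. This gives
the last assertion.

\pf{Lemma \ref{LemDesc}}
By (\ref{far}), the numbers $z_l(x),z_{l+1}(x),\dots$ decrease by steps between $s/2$ and $3s/2$, as long as they are at least $a$.
Let $k$ be the last index before they fall below $a$. For large $a$ we have $k\ge l+d$, $a\le z_{k-j}(x)\le2a$ for $0\le j\le d$, and
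\begin{equation}\label{suma}
\sum_{i=l-d}^kz_i(x)^{-2}\le C/a .
\end{equation}
Let $Q=[x-3\tau h_0,x+3\tau h_0]$. By (\ref{dist}), $z_l'\le16R/h_0$ on $Q$. We show by induction, for $l\le i\le k$, that $z_i$
has no pole in $Q$ and that $z_i'\le2z_l'$ on $Q$.

Suppose that this holds up to some $i<k$. For $l-d\le i'\le i$, the function $z_{i'}$ then differs on $Q$ from $z_{i'}(x)$ by at
most $96\tau R$. For large $a$ this gives $z_{i'}\ge z_{i'}(x)/2\ge R$ on $Q$. So the indices $l,\dots,i$ are far on $Q$, and
$z_{i+1}$ has no pole there. By (\ref{far}) and (\ref{suma}), $z_{i+1}'\le e^{C/a}z_l'\le2z_l'$. This completes the induction.

In particular $z_l'(x)\le z_{k-j}'(x)\le z_k'(x)\le2z_l'(x)$. So (\ref{std}) holds with $h=4R/z_k'(x)\in[h_0/2,h_0]$.

\pf{Proposition \ref{PropRep}}
Let $Q$ be standard, with centre $x$, scale $h$ and index $k$, and let $\zeta=x+\ii h$.

\emph{Step 1: poles appear near $x$.} In this step the constants do not depend on $\tau$ or on $a$, which is taken large.
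By (\ref{dist}) and (\ref{std}), $R\le y_{k-j}(\zeta)\le4R$ and $|z_{k-j}(\zeta)-z_{k-j}(x)|\le16R$ for $0\le j\le d$. So every
$l\ge k$ is far at $\zeta$. By (\ref{far}) and Lemma \ref{LemOrb}(iii), $y_l(\zeta)\le C$ for all $l$.

Let $\nu\ge k$ be the first index with $\re z_\nu(\zeta)\le0$. Then $k+d\le\nu\le k+Ca$, and
\begin{equation}\label{bdd}
|z_l(\zeta)|\le C,\qquad \nu-d\le l\le\nu+d+1 .
\end{equation}
Lemma \ref{LemOrb}(i) gives $\im g_\nu(\zeta)\ge c_0>0$. By (\ref{dist}), $\nu$ is also far at $\zeta'=x+\ii\tau h$, so
$\im g_\nu(\zeta')\le s/2$. For real $p$ with $|p-x|>\tau h$ we have
\[
\frac{h}{|p-\zeta|^2}\le\frac2\tau\,\frac{\tau h}{|p-\zeta'|^2}.
\]
Such poles therefore contribute at most $s/\tau$ to $\im g_\nu(\zeta)$. We fix $\tau=\max(4,2s/c_0)$. The other poles then
contribute at least $c_0/2$, whence
\begin{equation}\label{mass}
\sum_{|p-x|\le\tau h}c_{\nu+1,p}\ge c_0h/2 .
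\end{equation}
In particular $Q$ meets $J$. We now fix $a$, large enough for this step and for Lemma \ref{LemDesc}. From here on the constants
may depend on $\tau$ and $a$.

\emph{Step 2: one of the poles is heavy.} Let $n_l$ be the number of poles of $z_l$ in $Q$, so that $n_k=0$. Each $z_{l-j}$ has at
most $n_l+1$ zeros in $Q$. Lemma \ref{LemH}(ii) gives $n_{l+1}\le(N+1)(d+2)(n_l+1)$. Since $\nu-k\le Ca$, there is a constant integer $M$ with
$n_{\nu+d+1}\le M$. By (\ref{mass}), some $p$ with $|p-x|\le\tau h$ has $c_{l,p}\ge ch$ for all $l>\nu$.

Let $\nu<l\le\nu+d+1$. By (\ref{bdd}), $h+\sum_qc_{l,q}h/|q-\zeta|^2=y_l(\zeta)\le C$. Hence $\sum_{q\in Q}c_{l,q}\le Ch$. It also
follows that $z_l(\lambda)-\sum_{q\in Q}c_{l,q}/(q-\lambda)$ is $O(1)$ at $\zeta$, and has derivative $O(1/h)$ on the disc
$|\lambda-x|\le2\tau h$. On this disc, therefore,
\begin{equation}\label{local}
z_l(\lambda)=\sum_{q\in Q}\frac{c_{l,q}}{q-\lambda}+O(1),\qquad
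z_l'(\lambda)=\sum_{q\in Q}\frac{c_{l,q}}{(q-\lambda)^2}+O(1/h).
\end{equation}

\emph{Step 3: standard intervals to the left of $p$.} Let $K$ be a large number, on which the constants do not depend. The $M+1$ intervals
\[
(p-K^2\delta h,\;p-K^{-2}\delta h),\qquad \delta=K^{-2},K^{-6},\dots,K^{-4M-2},
\]
are disjoint and lie in $Q$. Fix $\delta$ such that the corresponding interval contains no pole of $z_{\nu+d+1}$.

Let $\lambda=p-th$ with $\delta\le t\le K\delta$, so that $t\le1/K$. The poles of $z_{\nu+d+1}$ to the right of $\lambda$ are at
distance at least $th/2$, and those to the left are at distance at least $Kth/2$. For large $K$ and $\nu<l\le\nu+d+1$,
(\ref{local}) gives
\[
z_l(\lambda)\ge\frac ct-\frac C{Kt}-C\ge3a,\qquad \frac c{t^2h}\le z_l'(\lambda)\le\frac C{t^2h}.
\]
For $l=\nu+d+1$, the number $h_0=4R/z_l'(\lambda)$ is of order $t^2h$, so $6\tau h_0\le th/2$ when $K$ is large. By Lemma
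\ref{LemDesc}, $\lambda$ is the centre of a standard interval $Q(t)$ with
\[
ct^2\le|Q(t)|/|Q|\le Ct^2 .
\]
For large $K$ this ratio is at most $1/3$, and then $Q(t)\subset Q$.

\emph{Step 4: selection.} Let $t_i=1/(bi)$, where $i$ runs over the integers with $\delta\le t_i\le K\delta$, and let $Q_i=Q(t_i)$.
We have $t_i-t_{i+1}\ge bt_i^2/2$. So we can fix $b$, independently of $K$, such that the $Q_i$ are at mutual distances at least
$\delta^2|Q|$. For $K\ge b$ we have $1/(bK\delta)\ge1$, and hence
\[
\sum_i(|Q_i|/|Q|)^{1/2}\ge c\sum_it_i\ge\frac cb\log\frac K2 .
\]
We fix $K$ so large that this is at least $2$. Since $\delta\ge K^{-4M-2}$, all the assertions hold with an $\epsilon>0$ which does
not depend on $Q$.

\end{document}
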